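# Divergence of Posterior Upper Probabilities under Incomplete Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies posterior upper probabilities when $n$ independent measurements with imprecise likelihoods are observed only in part. Variables take finitely many values, lower probabilities are positive, and credal sets are separately specified. Cozman gave conditions under which a posterior upper probability tends to one when the whole sequence is observed. That result is extended here to arbitrary events. The smallest exponential growth rate of the posterior upper odds, over all events of a given exponential size, is determined for strong products of finitely generated sets and for independent natural extensions of density ratio sets. For natural extensions of overlapping sets, divergence occurs whenever the lower likelihoods of the evidence decay faster than every power of $n$, and no fixed power suffices. For strong products of disjoint finitely generated sets, a closed form is obtained for the entropy rate that a summary of the data can guarantee while the posterior remains consistent.

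**Keywords.** Credal sets, posterior upper probabilities, dilation, independent natural extension, method of types.

## 1 Introduction

Independent measurements with imprecise likelihoods can destroy an initial agreement. Cozman [1, Theorem 4] gave conditions under which the posterior upper probability of a hypothesis tends to one whatever the data. His theorem assumes that every measurement is known exactly. This paper asks how much must be known for divergence to occur, and how much must be forgotten to avoid it. All variables are finite, with positive lower probabilities (Section 2).

The passage to incomplete evidence is not automatic. Section 3 shows that the conclusion of Cozman's theorem can be reversed when the sequence is only known to be one of two. Section 4 presents the main result, an exact formula for the smallest growth rate of the posterior upper odds over all evidence of a given exponential size. The formula covers strong products of finitely generated sets and natural extensions of density ratio sets. Cozman's theorem follows from the case of exact observations.

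Two further results locate the boundary in specific settings. When the credal sets overlap and the natural extension is used, any summary that carries much more than $\log n$ nats causes divergence, and this order is optimal (Section 5). When finitely generated sets are disjoint and the strong product is used, summaries with linear entropy can identify the true hypothesis, and the best guaranteed rate has a closed form (Section 6).

## 2 Credal sets, independence and evidence

A variable $\Theta$ has values $\theta_1,\dots,\theta_N$, with $N\ge2$. Its prior credal set gives each value lower probability at least $\beta>0$. Measurements take values in a finite set $\mathcal X$ with at least two elements. Given $\theta_j$, each measurement is modeled by a closed convex set $K_j$ of densities, all bounded below by $1/\kappa>0$. Logarithms are natural, and $H$ and $I$ denote entropy and mutual information.

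Two joint models for $X_1,\dots,X_n$ given $\theta_j$ are considered.

- The *strong product* is the convex hull of the densities $\prod_k p_k(x_k)$ with $p_k\in K_j$.
- The *natural extension* contains every density for which the conditional density of each $X_k$, given all other measurements, belongs to $K_j$. This is the largest joint set that satisfies Walley's independence [3, 14]. It contains the strong product.

In both models every sequence has probability at least $\kappa^{-n}$.

*Evidence* is a nonempty event $A\subseteq\mathcal X^n$. Its upper and lower probabilities given $\theta_j$ are denoted by $U_j(A)$ and $L_j(A)$. A *summary* is a function $S_n$ on $\mathcal X^n$, and observing it means conditioning on one of its level sets.

The prior and the $N$ joint sets are separately specified. The posterior upper odds $O_i(A)=\overline P(\theta_i|A)/(1-\overline P(\theta_i|A))$ are therefore the maximum, over priors $\pi$, of $\pi_iU_i(A)/\sum_{j\ne i}\pi_jL_j(A)$. Hence

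$$\beta\min_{j\ne i}\frac{U_i(A)}{L_j(A)}\le O_i(A)\le\frac1\beta\min_{j\ne i}\frac{U_i(A)}{L_j(A)}. \tag{1}$$

The same bounds hold for the lower odds, with $U$ and $L$ interchanged.

Define $c_j(x,y)=\max_{p\in K_j}\log(p(x)/p(y))$. This function satisfies the triangle inequality, and $c_j(x,x)=0$. Extend it to sequences by summing over coordinates. Changing one coordinate at a time shows that every $P$ in the natural extension satisfies

$$P(x)\le e^{c_j(x,y)}P(y)\qquad\text{for all }x,y\in\mathcal X^n. \tag{2}$$

Call $K_j$ a *density ratio set* if it contains every density that satisfies (2) for $n=1$. In that case (2) characterizes the natural extension for every $n$. All credal sets for binary measurements are of this kind, as are the normalized intervals of measures of DeRobertis and Hartigan [4].

## 3 Complete and incomplete sequences of measurements

For a single sequence, upper and lower likelihoods factorize in both joint models [1, Theorem 3]:

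$$U_j(\{x\})=\prod_kU_j(x_k),\qquad L_j(\{x\})=\prod_kL_j(x_k). \tag{3}$$

**Theorem 1 (Cozman [1, Theorem 4])** *Suppose that $U_j(x)>L_j(x)$ for all $j$ and all $x\in\mathcal X$, and that $U_i(x)>L_j(x)$ for all $x$ and all $j\ne i$. Then $\overline P(\theta_i|X_1,\dots,X_n)\to1$ along every sequence of observations.*

The phenomenon is related to dilation [13]. Persistent ambiguity has also been studied by Epstein and Schneider [6], and Reshidi, Thereze and Zhang [12] characterize limiting posteriors when signal precisions are ambiguous. These asymptotic results condition on the signals themselves. Miller and Dunson [10] condition on a coarser event to obtain robustness, but with a precise model.

For general events there is no analogue of (3), and the difference matters.

**Example 1** Take $\mathcal X=\{1,2,3\}$ and $N=2$. Let $K_1$ contain the densities proportional to vectors in $[10,11]\times[10,11]\times[80,81]$, and let $K_2$ contain those proportional to vectors in $[1,9]\times[1,9]\times[1,2]$. Then

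$$U_1=(11/101,\ 11/101,\ 81/101),\qquad L_2=(1/12,\ 1/12,\ 1/19),$$

so Theorem 1 applies to $\theta_1$.

Suppose one learns only that the sequence is $x=(1,\dots,1)$ or $x'=(2,\dots,2)$. Apply (2) for $K_2$ to the pairs $(y,x)$ and $(y,x')$, take the geometric mean, and sum over $y$. The result is $1\le(3+3+2)^n\sqrt{P(x)P(x')}$. Hence $L_2(\{x,x'\})\ge2\cdot8^{-n}$, while $U_1(\{x,x'\})\le2(11/101)^n$. Since $11/101<1/8$, the posterior upper probability of $\theta_1$ tends to *zero* in both joint models.

## 4 The exact rate of divergence

Suppose that measurement $k$ is reported to lie in a nonempty set $v_k\subseteq\mathcal X$, and that further information of any kind may be available. Say that evidence $(A_n)$ has *class* $(\nu,r)$, where $r\ge0$, if:

- $A_n\subseteq v_1\times\dots\times v_n$, for reports (possibly depending on $n$) whose relative frequencies converge to $\nu$;
- $\limsup\frac1n\log|A_n|\le r$.

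Singleton reports give complete observations. The reports $v_k=\mathcal X$ allow arbitrary events of the stated size.

Two cases are treated together. In the *strong case*, the sets $K_j$ are finitely generated and strong products are used. In the *natural case*, they are density ratio sets and natural extensions are used.

Fix $i\ne j$. Let $V$ be a random report and let $X\in V$. For a law $q$ of $(V,X)$ and $\rho\ge0$, define

$$u(q,\rho)=\begin{cases}\max\Big\{E\log U_i(X),\ \rho+\max\limits_{(p_v)}E\log p_V(X)\Big\}&\text{(strong)},\\[2mm] \min\limits_Y\Big[Ec_i(X,Y)+\max\{-H(Y|X,V),\ \rho-H(Y|V)\}\Big]&\text{(natural)}.\end{cases}$$

In the first line one chooses $p_v\in K_i$ for each report $v$. In the second, $Y$ takes values in $\mathcal X$ and has an arbitrary conditional law given $(V,X)$.

Let $W$ take values in $\mathcal W$, which is the set of vertices of $K_j$ in the strong case and $\mathcal X$ in the natural case. For a law $J$ of $(V,W,X)$, define

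$$g(J)=\begin{cases}I(W;X|V)-E\log W(X)&\text{(strong)},\\ H(W|V)+Ec_j(W,X)&\text{(natural)}.\end{cases}$$

Let $\mu$ be a law of $(V,W)$ with $V\sim\nu$, and let $t$ be real. A *response* to $(\mu,t)$ is a pair $(J,\rho)$ such that $J$ extends $\mu$, $X\in V$, and

$$I(W;X|V)\le\rho\le\min\{r,H(X|V)\},\qquad u(q,\rho)\le t, \tag{4}$$

where $q$ is the $(V,X)$ marginal of $J$. Put

$$\gamma_{ij}=\inf_t\ \sup_\mu\ \inf_{(J,\rho)}\ \big[t-\rho+g(J)\big],\qquad\gamma_i=\min_{j\ne i}\gamma_{ij}, \tag{5}$$

where the inner infimum is over responses and equals $+\infty$ if there are none.

The dimension of this problem does not depend on $n$. Its value is finite: $u$ and $g$ are bounded, and for large $t$ one can respond with $\rho=0$ and $X$ independent of $W$ given $V$.

**Theorem 2** *In the strong case and in the natural case, all evidence of class $(\nu,r)$ satisfies*

$$\liminf_{n\to\infty}\frac1n\log O_i(A_n)\ge\gamma_i .$$

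*For any reports with limiting frequencies $\nu$, there is evidence of this class for which $\frac1n\log O_i(A_n)\to\gamma_i$. Thus $\overline P(\theta_i|A_n)\to1$ for all such evidence if $\gamma_i>0$, and $\overline P(\theta_i|A_n)\to0$ for some such evidence if $\gamma_i<0$.*

The proof shows that randomly chosen events simultaneously minimize upper likelihoods and maximize lower likelihoods, up to subexponential factors. It uses the method of types [2, Chapter 2], recalled next.

Fix the reports. The *type* of one or two sequences is their joint empirical distribution together with $(v_k)$. A *type class* contains all sequences of one type. The number of types is at most $\tau$, a polynomial in $n$. Write $a\lesssim b$ if $a\le e^{o(n)}b$, uniformly over events and types, and $a\approx b$ if both directions hold.

A class $T$ of sequences $x$ has $|T|\approx e^{nH(X|V)}$ and $|T|\le e^{nH(X|V)}$. Let $J$ be the type of a pair $(w,x)\in T'\times T$, and let $\sigma_J$ be the fraction of pairs in $T'\times T$ with this type. Then $\sigma_J\approx e^{-nI(W;X|V)}$. By permutation symmetry, each $w\in T'$ has $\sigma_J|T|$ partners of type $J$, and each $x\in T$ has $\sigma_J|T'|$.

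A conditional law can be attached to a type by rounding, with error $O(1/n)$ and without enlarging its support. The functions in (4) and (5) are uniformly continuous, so rounding changes them by $o(1)$.

Chernoff's bounds are used in the following form [5, Theorem 1.1]. If $F$ is a sum of independent variables in $[0,b]$, then

$$\Pr(F>s)\le2^{-s/b}\ \ (s\ge6EF),\qquad\Pr(F<(1-\epsilon)EF)\le e^{-\epsilon^2EF/(2b)}. \tag{6}$$

For $B\subseteq T$, let $Z_J(w)$ count the partners of $w$ of type $J$ in $B$. Call $B$ *$M$-regular* if $M\le|B|\le6n^2M$ and

$$Z_J(w)\le6n^2\max\{1,M\sigma_J\},\qquad Z_J(w)\ge M\sigma_J\ \text{ whenever }M\sigma_J\ge1.$$

These inequalities are required for every sequence $w$ over the auxiliary alphabets ($\mathcal X$, or the vertices of $K_i$ and $K_j$) and every $J$ that joins the class of $w$ to $T$. The first lemma is a variant of the usual covering argument for types [2].

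**Lemma 1** *For large $n$, every class $T$ has an $M$-regular subset whenever $1\le M\le|T|$.*

*Proof.* If $n^2M\ge|T|$, take $B=T$. Otherwise keep each member of $T$ independently with probability $n^2M/|T|$. Then $|B|$ has mean $n^2M$ and $Z_J(w)$ has mean $n^2M\sigma_J$. By (6), each required inequality fails with probability at most $e^{-n^2/8}$. There are only $e^{O(n)}$ inequalities. ∎

**Lemma 2** *Let $B$ be a nonempty subset of a class $T$ of type $q$.*

*(a) If $|B|=e^{n\rho}$, then $U_i(B)\gtrsim e^{nu(q,\rho)}$.*

*(b) If $B$ is $e^{n\rho}$-regular, then $U_i(B)\lesssim e^{nu(q,\rho)}$.*

*Proof.* Consider the strong case. By (3), any one member of $B$ has upper probability $e^{nE\log U_i(X)}$. The product of the densities $p_{v_k}$ gives every member of $B$ probability $e^{nE\log p_V(X)}$. This proves (a).

For (b), the upper probability is attained at a product $P_w$ of vertices $w_1,\dots,w_n$ of $K_i$, and

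$$P_w(B)=\sum_JZ_J(w)e^{nE\log W(X)}\lesssim\max_J\ \max\{1,e^{n(\rho-I(W;X|V))}\}\,e^{nE\log W(X)}.$$

Clearly $E\log W(X)\le E\log U_i(X)$. Put $p_v=E[W|V=v]\in K_i$. Jensen's inequality gives

$$E\log\frac{W(X)}{p_V(X)}-I(W;X|V)=E\log\frac{W(X)\,q(X|V)}{p_V(X)\,J(X|V,W)}\le\log\sum_{v,w,x}J(v,w)\frac{w(x)q(x|v)}{p_v(x)}=0.$$

These two inequalities prove (b).

Consider the natural case, with $J$ the type of a pair $(y,x)\in T'\times T$. The function $f(y)=\max_{x\in B}e^{-c_i(x,y)}$ satisfies (2) by the triangle inequality, and $f\ge1$ on $B$. At most $\min\{|B|\sigma_J|T'|,|T'|\}$ sequences $y$ have a partner of type $J$ in $B$. Hence

$$U_i(B)\ge\frac{|B|}{\sum_yf(y)}\ge\frac1\tau\min_J\ e^{nEc_i(X,Y)}\max\Big\{\frac1{\sigma_J|T'|},\frac{|B|}{|T'|}\Big\}.$$

Since $\sigma_J|T'|\approx e^{nH(Y|X,V)}$ and $|T'|\approx e^{nH(Y|V)}$, this proves (a).

For (b), take any $P$ in the natural extension. Sum $P(x)\le e^{c_i(x,y)}P(y)$ over the pairs of type $J$ with $x\in B$:

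$$\sigma_J|T'|\,P(B)\le6n^2\max\{1,e^{n\rho}\sigma_J\}\,e^{nEc_i(X,Y)}.$$

Choose $J$ by rounding a minimizer in the definition of $u$. ∎

**Lemma 3** *Let $A$ be nonempty, and let $\mu$ range over the types of sequences in $\mathcal W^n$.*

*(a) For each $\mu$ there is a type $J$ extending $\mu$ such that the intersection $B_J$ of $A$ with the $X$-class of $J$ satisfies*

$$|B_J|\sigma_J\ge1/(2\tau),\qquad L_j(A)\lesssim|B_J|e^{-ng(J)}.$$

*(b) Suppose that for each $\mu$ there is a type $J_\mu$ extending $\mu$ such that $A$ contains an $M_\mu$-regular subset of its $X$-class, with $M_\mu\sigma_{J_\mu}\ge1$. Then $L_j(A)\gtrsim\min_\mu M_\mu e^{-ng(J_\mu)}$.*

*Proof.* (a) Let $T'$ be the class of $\mu$, and let $Z_J(w)$ count partners in $B_J$. Its average over $w\in T'$ is $|B_J|\sigma_J$. By Markov's inequality, at least half of the $w\in T'$ satisfy $Z_J(w)\le2\tau|B_J|\sigma_J$ for all $J$. Call these $w$ good. Call $J$ admissible if $|B_J|\sigma_J\ge1/(2\tau)$. Every pair formed by a good $w$ and a member of $A$ has an admissible type.

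In the strong case, any good $w$ gives

$$L_j(A)\le P_w(A)\le2\tau^2\max_{J\text{ admissible}}|B_J|\sigma_Je^{nE\log W(X)},$$

as required.

In the natural case, let $a(x)$ be the number of members of $A$ in the class of $x$, and put

$$f(y)=\min_{x\in A}e^{c_j(y,x)}/a(x).$$

This function satisfies (2). Its sum over $A$ is at most $\tau$, because $f(x)\le1/a(x)$ there. Summing over the good sequences alone gives

$$\sum_yf(y)\ge\frac{|T'|}2\min_{J\text{ admissible}}\frac{e^{nEc_j(W,X)}}{|B_J|}.$$

The claim follows from $L_j(A)\le\tau/\sum_yf(y)$ and $|T'|\approx e^{nH(W|V)}$.

(b) In the strong case, $L_j(A)=P_w(A)$ for some sequence $w$ of vertices. If $w$ has type $\mu$, regularity gives $P_w(A)\ge M_\mu\sigma_{J_\mu}e^{nE\log W(X)}\approx M_\mu e^{-ng(J_\mu)}$.

In the natural case, any $P$ gives probability at least $1/\tau$ to some class $T'$, say of type $\mu$. Let $B\subseteq A$ be the corresponding regular set. Sum $P(w)\le e^{c_j(w,x)}P(x)$ over the pairs of type $J_\mu$ with $x\in B$:

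$$M_\mu\sigma_{J_\mu}P(T')\le e^{nEc_j(W,X)}\sigma_{J_\mu}|T'|\,P(B).$$

Thus $P(B)\gtrsim M_\mu e^{-ng(J_\mu)}$. ∎

*Proof of Theorem 2.* By (1), it is enough to show that, for each $j\ne i$, the quantity $\frac1n\log(U_i(A_n)/L_j(A_n))$ always has lower limit at least $\gamma_{ij}$, and that this value can be attained as a limit.

For the bound, pass to a subsequence along which the quantity tends to its lower limit $\gamma$ and $\frac1n\log U_i(A_n)$ tends to some $t$. Fix $\mu$ and choose types $\mu_n\to\mu$. Lemma 3(a) supplies types $J_n$ and numbers $\rho_n=\frac1n\log|B_{J_n}|$. Along a further subsequence, $(J_n,\rho_n)\to(J,\rho)$.

The limit is a response to $(\mu,t)$. Indeed, admissibility gives $I(W;X|V)\le\rho$, the sizes of $A_n$ and of the class give $\rho\le\min\{r,H(X|V)\}$, and Lemma 2(a) gives $u(q,\rho)\le t$. The bound on $L_j$ in Lemma 3(a) now yields $\gamma\ge t-\rho+g(J)$. As $\mu$ was arbitrary, $\gamma\ge\gamma_{ij}$.

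For attainment, choose $t_n$ such that every $\mu$ has a response to $(\mu,t_n)$ with

$$t_n-\rho+g(J)\le\gamma_{ij}+1/n.$$

Given a type $\mu_n$, replace its $V$ marginal by $\nu$, keeping the conditional law of $W$ (completed arbitrarily where undefined). Take such a response $(J,\rho)$ to the resulting law. Attach its conditional law of $X$ to $\mu_n$ by rounding, using any value in $V$ where that law is undefined. The resulting type $J_n$ is uniformly $o(1)$-close to $J$, and its $X$-class $T$ lies in $v_1\times\dots\times v_n$. Put

$$M=\min\big\{|T|,\ \max\{e^{n\rho},1/\sigma_{J_n}\}\big\}.$$

Then $M\sigma_{J_n}\ge1$, because $\sigma_{J_n}|T|\ge1$. Also $M\approx e^{n\rho}$ by (4). Select an $M$-regular subset of $T$, and let $A_n$ be the union of these subsets over all types $\mu_n$.

There are at most $\tau$ subsets, so $|A_n|\lesssim e^{nr}$. Lemma 2(b) gives $U_i(A_n)\lesssim e^{nt_n}$, and Lemma 3(b) gives $L_j(A_n)\gtrsim e^{n(t_n-\gamma_{ij})}$. Together with the bound already proved, this shows that the limit is $\gamma_{ij}$. ∎

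With singleton reports, Expression (3) identifies the exponent as

$$\gamma_{ij}=\sum_x\nu(\{x\})\log\frac{U_i(x)}{L_j(x)},$$

which is positive for every $\nu$ under the conditions of Theorem 1. To recover that theorem, pass to subsequences with convergent frequencies, and shrink each $K_j$ to the convex hull of finitely many densities that attain all the values $U_j(x)$ and $L_j(x)$.

More generally, enlarging the joint sets can only increase $O_i$. The strong exponent of any finitely generated subsets of the $K_j$ is therefore a valid lower bound for arbitrary credal sets, in both joint models.

## 5 Overlapping credal sets

Say that $K_i$ *overlaps* $K_j$ if some member of $K_j$ lies in the interior of $K_i$, relative to the probability simplex. For binary measurements, the conditions of Theorem 1 imply that $K_i$ overlaps every other $K_j$. Under the natural extension, overlap forces divergence even when very little is observed. The credal sets in this section need not be finitely generated or density ratio sets.

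For binary variables with symmetric intervals, the natural extension is known in computer science as the class of strong Santha–Vazirani sources. Reingold, Vadhan and Wigderson [11] showed that such sources admit no deterministic extraction of an almost unbiased bit. Gavinsky and Pudlák [7] used Hamming codes to condense them. Part (b) below is their construction, adapted to finite alphabets. Part (a) shows that the construction is optimal up to constants. Its proof tilts a density by a distance, as in the exponential mechanism [9].

**Theorem 3** *Suppose that natural extensions are used.*

*(a) If $K_i$ overlaps $K_j$, there is $\lambda>0$ such that, for all $n$ and all evidence $A\ne\mathcal X^n$,*

$$\log\frac{U_i(A)}{L_j(A)}\ge\frac{\lambda m}{2\log(2\kappa n/m)},\qquad\text{where }m=-\log L_j(A). \tag{7}$$

*Consequently $\overline P(\theta_i|A_n)\to1$ if, for every $j\ne i$, $K_i$ overlaps $K_j$ and $L_j(A_n)$ decays faster than every power of $n$.*

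*(b) Let $1\le\ell\le n$ be an integer and $s=\lfloor\log_2(n/\ell+1)\rfloor$. There is a summary with $2^{s\ell}$ values whose level sets $A$ all satisfy*

$$\kappa^{-\ell}2^{-s\ell}\le L_j(A)\le U_j(A)\le\kappa^\ell2^{-s\ell}\qquad\text{for every }j.$$

*For fixed $\ell$, these likelihoods are $O(n^{-\ell})$ and yet $O_i(A)\le\kappa^{2\ell}/\beta$.*

*Proof.* (a) Take $p\in K_j$ in the interior of $K_i$, and let $P$ be the product of $n$ copies of $p$. Choose $\lambda\in(0,1]$ so that $K_i$ contains every density proportional to $p(x)e^{-\lambda h(x)}$ with $h:\mathcal X\to\{0,1\}$.

Let $d$ be Hamming distance. When one coordinate of $y$ varies, $d(y,A)$ takes at most two consecutive values. The density proportional to $P(y)e^{-\lambda d(y,A)}$ is therefore in the natural extension of $K_i$, and

$$U_i(A)\ge P(A)\big/E_P\,e^{-\lambda d(Y,A)}.$$

Put $\xi=\log(2\kappa n/m)$. Since $0<m\le n\log\kappa$, it follows that $\xi>1$. Moreover,

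$$E_P\,e^{-\xi d(Y,A)}\le\sum_{x\in A}\sum_yP(y)e^{-\xi d(x,y)}\le P(A)(1+\kappa e^{-\xi})^n\le P(A)e^{m/2}.$$

Let $\alpha=\lambda/\xi<1$. Jensen's inequality gives $E_Pe^{-\lambda d(Y,A)}\le(P(A)e^{m/2})^\alpha$. As $P(A)\ge e^{-m}$,

$$U_i(A)\ge P(A)^{1-\alpha}e^{-\alpha m/2}\ge e^{-m+\alpha m/2}.$$

This is (7). Its right side tends to infinity when $m/\log n\to\infty$, and (1) gives the consequence.

(b) Form $\ell$ disjoint blocks of $2^s-1$ positions. Label the positions of each block by the nonzero vectors of $\mathbb F_2^s$. Fix a symbol $a$, and record for each block the sum of the labels of the positions that contain $a$.

Consider two values of this summary that differ in just one block, by a vector $z$. Condition on all measurements except the one labeled $z$ in that block. Either neither value can occur, or one occurs exactly when that measurement equals $a$ and the other exactly when it does not. Both alternatives have conditional probability at least $1/\kappa$. Under any member of any natural extension, the probabilities of the two values thus differ by a factor of at most $\kappa$.

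Any two values consequently differ in probability by a factor of at most $\kappa^\ell$. The bounds follow because the probabilities sum to one. ∎

When $n/\ell$ exceeds a suitable constant, the events in (b) have $m$ of order $\ell\log(n/\ell)$. The right side of (7) then has order $\ell$, and the left side is at most $2\ell\log\kappa$. So (7) has the correct order from $m\asymp\log n$ up to $m\asymp n$.

**Corollary 1** *Use natural extensions, and suppose that $K_i$ overlaps every other $K_j$. Let the data have any law $Q_n$, and let $A_n$ be the observed level set of any summary. If $-\log Q_n(A_n)/\log n\to\infty$ in probability, then $\overline P(\theta_i|A_n)\to1$ in probability.*

*Proof.* Fix $P$ in the natural extension of $K_j$. The level sets with $P(A)>nQ_n(A)$ have total $Q_n$-probability at most $1/n$. Outside them, $L_j(A_n)\le nQ_n(A_n)$, and (7) applies. ∎

By (3), the two joint models give the same posterior for complete observations. They can have different thresholds for incomplete ones.

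**Example 2** Take binary measurements, uninformative reports, and $K_1=K_2=\{p:|p(1)-1/2|\le\delta\}$ with $0<\delta<1/2$. The uniform density gives $L_2(A)\le|A|2^{-n}$. For the natural extension, (7) then shows that $\gamma_1>0$ for all $r<\log2$.

For the strong product, $\gamma_1>0$ exactly when $r<\log(1+2\delta)$. One direction follows from $U_1(A)\ge(1/2+\delta)^n$. For the other, put $t=\log(1/2+\delta)$, and respond to any $\mu$ by drawing $X$ from the density $W$, with $\rho=H(X)+t$. Conditions (4) hold for $r\ge\log(1+2\delta)$, because $H(X|W)\ge-t$ and $E\log p(X)\le-H(X)$ for every $p$. Here $g(J)=H(X)$, so $t-\rho+g(J)=0$.

## 6 Summaries that allow learning

Now consider strong products of pairwise disjoint, finitely generated sets. Disjointness is necessary for learning, since $K_i\cap K_j\ne\emptyset$ implies $L_i(A)\le U_j(A)$ for every event.

Summaries $S_n$ *learn* $\theta_i$ if $\underline P(\theta_i|S_n)\to1$ in probability under every sequence of densities from the strong products of $K_i$. They *keep rate $R$* under $\theta_i$ if

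$$\liminf_n\ \frac1n\min_PH_P(S_n)\ge R,$$

with the minimum taken over that strong product. Define

$$C_i=\min_{p\in K_i}\ \min\Big\{H(p),\ \min_{j\ne i}\Big[-\sum_xp(x)\log U_j(x)\Big]\Big\}>0 .$$

The construction below uses a random coloring, a standard device for extracting randomness from a small family of sources (see, for instance, [8]).

**Theorem 4** *For strong products of pairwise disjoint, finitely generated sets, summaries that learn $\theta_i$ cannot keep a rate above $C_i$ under $\theta_i$. Given rates $0\le R_i<C_i$, there is one sequence of summaries that, for every $i$, learns $\theta_i$ and keeps rate $R_i$ under it.*

*Proof.* Suppose that a rate $R>C_i$ is kept. Let $p$ attain $C_i$, and let $P$ be the product of $n$ copies of $p$. Since $H_P(S_n)\le nH(p)$, it follows that $R\le H(p)$. Hence $C_i=-E_p\log U_j(X)$ for some $j\ne i$.

Take $C_i<R'<R$, and let $A_n$ be the observed level set. The variable $-\log P(A_n)$ lies in $[0,n\log\kappa]$ and has mean at least $nR-o(n)$. With probability bounded away from zero, therefore,

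$$L_i(A_n)\le P(A_n)\le e^{-nR'}.$$

By (3) and the law of large numbers, $U_j(A_n)\ge e^{-nC_i-o(n)}$ with probability tending to one. When both inequalities hold, the lower odds of $\theta_i$ tend to zero. So $\theta_i$ is not learned.

For the construction, compactness provides $\delta>0$ and disjoint neighborhoods $D_i$ of the $K_i$ such that $H(p)\ge R_i+2\delta$ on $K_i$ and, for $q\in D_i$ and $j\ne i$,

$$E_q\log U_j(X)\le-R_i-\delta,\qquad H(q)+\max_{p\in K_j}E_q\log p(X)\le-\delta .$$

The last inequality holds because relative entropy is bounded away from zero between disjoint compact sets.

Let $G_i$ contain the sequences whose frequencies lie in $D_i$. A whole class $T$ is $|T|$-regular. Lemma 2(b), applied to $K_j$ with uninformative reports, thus gives $U_j(G_i)\lesssim e^{-n\delta}$.

Color the members of $G_i$ independently and uniformly with $M_i=\lceil e^{nR_i}\rceil$ colors. The summary reports $i$ and the color, with one extra value for sequences outside all the $G_i$. Fix a color class $A\subseteq G_i$ and put $b=e^{-n(R_i+\delta)}$.

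If $P$ is a product of vertices of $K_j$ with $j\ne i$, then $P(x)\le b$ on $G_i$. The mean of $P(A)$ over colorings is at most $e^{-n\delta+o(n)}/M_i$. By (6),

$$P(A)\le e^{-n\delta/2}/M_i \tag{8}$$

except with probability at most $2^{-e^{n\delta/2}/2}$.

If $P$ is a product of vertices of $K_i$, its mean frequency lies in $K_i$ and its entropy is at least $n(R_i+2\delta)$. By Chebyshev's inequality, the set $\{x\in G_i:P(x)\le b\}$ has probability $1-O(1/n)$, uniformly in $P$. Apply (6) to the mass that $A$ receives from this set, with $\epsilon=1/n$. Then

$$P(A)\ge(1-O(1/n))/M_i \tag{9}$$

except with probability at most $\exp(-e^{n\delta}/(8n^2))$.

There are only exponentially many colors and products of vertices. For large $n$, some coloring therefore satisfies all instances of (8) and (9), and these extend to the strong products by convexity.

For this coloring, $L_i(A)/U_j(A)\to\infty$ uniformly over the color classes in $G_i$. Summing (9) over colors shows that $L_i(G_i)\to1$, so $\theta_i$ is learned. By (9) again, the law of the summary is a mixture that puts weight $1-O(1/n)$ on a uniform law with $M_i$ values. Concavity of entropy gives $H_P(S_n)\ge nR_i-O(1)$. ∎

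**Example 3** For binary measurements, let $p(1)\in[0.3,0.45]$ under $\theta_1$ and $p(1)\in[0.55,0.9]$ under $\theta_2$. Suppose the data are independent with $p(1)=0.45$. Given the complete sequence, the lower probability of the true hypothesis $\theta_1$ tends to zero, because

$$0.45\log(0.3/0.9)+0.55\log(0.55/0.45)<0 .$$

Under strong products, a summary can nevertheless learn $\theta_1$ while keeping any rate below $C_1=-0.45\log0.9-0.55\log0.45\approx0.487$ nats per measurement. No summary that learns $\theta_1$ keeps a higher rate than $C_1$.

## 7 Conclusion

The divergence found by Cozman for complete observations is one case of a relation between the size of the evidence and the posterior upper odds. Theorem 2 gives that relation exactly, on the exponential scale, for strong products of finitely generated sets and natural extensions of density ratio sets. For natural extensions of overlapping sets, $\log n$ is the critical order of information. For strong products of disjoint finitely generated sets, a linear amount of information is compatible with learning.

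Some questions remain open. Theorem 2 does not decide divergence when $\gamma_i=0$. It gives no exact exponent for natural extensions of sets that are not density ratio sets. The counterpart of Theorem 4 for natural extensions has also not been determined here.

## References

[1] F. G. Cozman. Computing posterior upper expectations. In *Proceedings of the 1st International Symposium on Imprecise Probabilities and Their Applications*, Ghent, 1999.

[2] I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Cambridge University Press, second edition, 2011.

[3] G. de Cooman, E. Miranda, and M. Zaffalon. Independent natural extension. *Artificial Intelligence*, 175:1911–1950, 2011.

[4] L. DeRobertis and J. A. Hartigan. Bayesian inference using intervals of measures. *Annals of Statistics*, 9(2):235–244, 1981.

[5] D. P. Dubhashi and A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009.

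[6] L. G. Epstein and M. Schneider. Learning under ambiguity. *Review of Economic Studies*, 74:1275–1303, 2007.

[7] D. Gavinsky and P. Pudlák. Santha-Vazirani sources, deterministic condensers and very strong extractors. arXiv:1907.04640, 2019.

[8] J. Kamp, A. Rao, S. Vadhan, and D. Zuckerman. Deterministic extractors for small-space sources. *Journal of Computer and System Sciences*, 77(1):191–220, 2011.

[9] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science*, pages 94–103, 2007.

[10] J. W. Miller and D. B. Dunson. Robust Bayesian inference via coarsening. arXiv:1506.06101, 2015.

[11] O. Reingold, S. Vadhan, and A. Wigderson. A note on extracting randomness from Santha-Vazirani sources. Manuscript, 2004.

[12] P. Reshidi, J. Thereze, and M. Zhang. Asymptotic learning with ambiguous information. *American Economic Journal: Microeconomics*, pages 244–288, 2025.

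[13] T. Seidenfeld and L. Wasserman. Dilation for sets of probabilities. *Annals of Statistics*, 21:1139–1154, 1993.

[14] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.
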